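# A Computational Lower Bound for Boltzmann Machine Learning with a Rapidly Mixing Target

Claude

*Autonomous unpublished manuscript*

**Abstract.** Boltzmann machine learning fits an Ising model to prescribed means and edge correlations, using a Markov chain to estimate the likelihood gradient. Known polynomial-time guarantees assume rapid mixing at every parameter the algorithm may visit, while known lower bounds are derived from the hardness of inference. We show that rapid mixing at the target is not enough, for this method or for any other that uses the same statistics. Unless $\mathsf{NP}=\mathsf{RP}$, no randomized polynomial-time algorithm can recover an $N$-spin Ising model from its exact mean parameters, even to a small constant error per coordinate, or sample from it. This holds when the graph is known and has bounded degree, the couplings are bounded by an arbitrarily small constant, the Fisher information has constant condition number, and Glauber dynamics has the optimal spectral gap $\Omega(1/N)$. The same models can be learned efficiently from $O(\log N)$ samples. The proof equips a hard satisfiability instance with a local energy that has no spurious minima, makes moment matching select this energy, and uses local symmetries to conceal the solution from all the sufficient statistics.

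**Keywords:** Boltzmann machines; inverse Ising problem; persistent contrastive divergence; Glauber dynamics; computational hardness.

## 1 Introduction

The inverse Ising problem asks for the maximum-entropy distribution of binary variables with given means and given correlations along the edges of a graph. These statistics are sufficient, so the problem coincides with maximum likelihood estimation in the Ising model [26]. Models of this kind are fitted to neural recordings, protein families, and population tables [22, 18, 7]. In the last application, aggregate statistics may be the only data available.

The standard method is Boltzmann machine learning [1], usually run in the form known as stochastic maximum likelihood or persistent contrastive divergence (PCD) [28, 24]. It simulates a Markov chain at the current parameter and moves the parameter along the difference between the prescribed and simulated statistics. The objective is concave, so the method is efficient as long as the chain supplies accurate gradients.

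Existing theory describes two extremes. If the target lies in a known tractable convex set on which the chain mixes rapidly, projected learning takes polynomial time [9]. Without any mixing assumption, the problem is NP-hard, because a solver could be used to approximate intractable partition functions [3, 19]. Neither result covers a target that is easy to simulate but is surrounded by parameters that may not be. *Can an Ising model be fitted efficiently from its sufficient statistics whenever its own Glauber dynamics mixes rapidly?*

We answer this question negatively, assuming $\mathsf{NP}\ne\mathsf{RP}$. The hard models have bounded degree, weak couplings, no external fields, and relaxation time $O(N)$. Their mean parameters are supplied exactly and take only three values. It is nevertheless hard to approximate their parameters, to approximately maximize the likelihood, or to draw an approximate sample. In particular, PCD run on the population statistics has no polynomial-time guarantee under mixing at the target alone.

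Two requirements of the proof pull against each other. For the chain to mix, the parameters must steer it to the solution of a hard search problem. For the reduction to work, the moments must be computable without that solution. The mean map is strictly monotone, so a field that simply points toward the solution would show up in the moments. We therefore let the parameters steer only near violated constraints. Violations are rare at equilibrium, and their small effect on the moments can be cancelled exactly.

The paper makes three contributions.

1. We prove that recovering an Ising model from its mean parameters is NP-hard under randomized reductions, even at well-conditioned targets with an optimal spectral gap.
2. We construct, for each stable satisfiability instance, a local energy that vanishes away from violated clauses and whose low-temperature Glauber dynamics has an optimal spectral gap.
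3. We give a pairwise gadget that implements a bounded local interaction while its edge correlations are fixed in advance.

**Related work.** The closest results are those of Bresler, Gamarnik, and Shah [3] and Montanari [19]. Their reductions use a parameter estimator to approximate a partition function, and they give no control of mixing at the points where the estimator is called. Equivalences between fitting and inference over whole model families appear in [21, 23]. Our theorem shows that this equivalence does not hold instance by instance. With access to samples, bounded-degree Ising models with bounded parameters can be learned in polynomial time [2, 16]. Appendix A gives further background and the sources of our tools.

**Paper organization.** Section 2 introduces the model, the learning rule, and the assumptions. Section 3 presents the lower bound and two consequences. Section 4 gives the construction and derives the theorem from four lemmas. The appendices prove these lemmas and the remaining statements.

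## 2 Problem Setup

### 2.1 Ising models and mean parameters

Let $G=(V,E)$ be a simple graph with $N=|V|$. For $\omega\in\{\pm1\}^V$, write $\omega^v$ for $\omega$ with coordinate $v$ flipped, and let
$$T(\omega)=\big((\omega_v)_{v\in V},\,(\omega_u\omega_v)_{uv\in E}\big).$$
The Ising model with parameter $\theta\in\mathbb R^{V\cup E}$ is
$$\mu_\theta(\omega)=\exp\{\langle\theta,T(\omega)\rangle-A(\theta)\}.$$
The vertex coordinates of $\theta$ are its *fields*, and the edge coordinates are its *couplings*.

The *mean parameter* is $m(\theta)=\mathbb E_{\mu_\theta}T=\nabla A(\theta)$. The Fisher information $\nabla^2A(\theta)=\operatorname{Cov}_{\mu_\theta}(T)$ is positive definite, so $m(\theta)$ determines $\theta$. The learner receives $G$ and $m^\star=m(\theta^\star)$ for an unknown target $\theta^\star$.

### 2.2 Boltzmann machine learning

One step of the Glauber dynamics $P_\theta$ picks a uniformly random vertex and resamples its spin from $\mu_\theta$, given the other spins. With step sizes $\gamma_t$, PCD on the statistics $m^\star$ is the recursion
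$$\omega^{(t+1)}\sim P_{\theta^{(t)}}(\omega^{(t)},\cdot),\qquad \theta^{(t+1)}=\theta^{(t)}+\gamma_t\big\{m^\star-T(\omega^{(t+1)})\big\}.\tag{1}$$
Common variants use several chains, more sampling steps, tempering, momentum, projection, or averaging. Our lower bound covers all of these when they access the target only through $(G,m^\star)$.

### 2.3 Regularity assumptions

**Assumption 1 (Bounded degree and parameters).** The graph has maximum degree at most $\Delta$, and $\|\theta^\star\|_\infty\le\theta_{\max}\le1$.

**Assumption 2 (Optimal spectral gap at the target).** The kernel $P_{\theta^\star}$ has spectral gap at least $\lambda/N$. Equivalently, every function $F$ satisfies, under $\mu_{\theta^\star}$,
$$\lambda\operatorname{Var}(F)\le\sum_{v\in V}\mathbb E\big[\operatorname{Var}(F\mid\omega_{V\setminus\{v\}})\big].$$

Under Assumption 1, the test function $F=\omega_v$ shows that the gap cannot exceed order $1/N$. Together, the assumptions give mixing time $O(N^2)$ from every initial state [17]. Hence $m^\star$ can be estimated efficiently from $\theta^\star$. They also make the likelihood well conditioned at the target.

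**Proposition 2.1 (Conditioning).** *Under Assumption 1, there is $c_\Delta>0$ such that $\nabla^2A(\theta)\succeq c_\Delta I$ whenever $\|\theta\|_\infty\le1$. If Assumption 2 also holds, then $\nabla^2A(\theta^\star)\preceq 2(\Delta+1)\lambda^{-1}I$.*

## 3 Main Results

Call an input $(G,m^\star)$ *admissible* if $m^\star=m(\theta^\star)$ for a zero-field model that satisfies Assumptions 1 and 2, and every entry of $m^\star$ belongs to $\{0,\rho,-\rho\}$.

**Theorem 3.1 (Hardness at a rapidly mixing target).** *For every $\theta_{\max}\in(0,1]$, there are positive constants $\Delta,\lambda,\varepsilon$ and a rational $\rho>0$ with the following property. Unless $\mathsf{NP}=\mathsf{RP}$, neither of the following tasks can be performed on all admissible inputs in randomized polynomial time.*

*(i) Output a list of vectors that, with probability at least $1/2$, contains some $\widehat\theta$ with $\|\widehat\theta-\theta^\star\|_2^2\le\varepsilon N$.*

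*(ii) Output a configuration whose law is within total variation distance $1/2$ of $\mu_{\theta^\star}$.*

The input is exact and the requested accuracy is constant per coordinate, so the obstacle is not numerical precision. Nor is it statistical. The algorithm of [16] estimates every coupling of these models to any fixed accuracy from $O(\log N)$ samples in polynomial time. Thus one can pass efficiently from parameters to samples and from samples to parameters, but not from the sufficient statistics to either.

Changing the measure of fit does not help.

**Corollary 3.2 (Likelihood and moment matching).** *There is $\varepsilon'>0$ such that, unless $\mathsf{NP}=\mathsf{RP}$, no randomized polynomial-time algorithm outputs, on every admissible input and with probability at least $1/2$, a vector $\widehat\theta\in[-1,1]^{V\cup E}$ satisfying*
$$\operatorname{KL}(\mu_{\theta^\star}\,\|\,\mu_{\widehat\theta})\le\varepsilon'N\qquad\text{or}\qquad\|m(\widehat\theta)-m^\star\|_2^2\le\varepsilon'N.$$

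The divergence above is the suboptimality of $\widehat\theta$ in population log-likelihood. Because Theorem 3.1(i) allows a list, it also controls the whole trajectory of a learning algorithm.

**Corollary 3.3 (Persistent contrastive divergence).** *Fix a polynomial-time implementation of (1), or of any variant, whose initialization and tuning are computed from $(G,m^\star)$. Unless $\mathsf{NP}=\mathsf{RP}$, there is an admissible input on which, with probability greater than $1/2$, every iterate satisfies $\|\theta^{(t)}-\theta^\star\|_2^2>\varepsilon N$.*

The corollary does not cover variants that receive individual data points, for instance as minibatches or as initial states of the chain. These carry information beyond $m^\star$.

## 4 Proof Sketch

We reduce from a stable form of satisfiability. Stage I builds an energy that leads to the satisfying assignment. Stage II writes down moment constraints whose solution has approximately this energy. Stage III turns these constraints into the mean parameters of an Ising model. All constants are listed in Appendix B.1, and none depends on the instance.

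For a CNF formula $\varphi$ and $x\in\{\pm1\}^n$, let $\operatorname{viol}(x)$ be the number of clauses that $x$ violates.

**Proposition 4.1 (Stable satisfiability; Paradise [20]).** *There are constants $\alpha\in(0,1]$ and $b\in\mathbb N$, and a polynomial-time map from Boolean formulas $\varphi_0$ to CNF formulas $\varphi$, with the following properties. Each clause of $\varphi$ has at most $b$ variables, and each of its $n$ variables occurs in at most $b$ clauses.*

*(a) If $\varphi_0$ has exactly one satisfying assignment, then so does $\varphi$. Denoting the latter by $s$, we have $\operatorname{viol}(x)\ge\alpha\,|\{j:x_j\ne s_j\}|$ for all $x$.*

*(b) If $\varphi_0$ is unsatisfiable, then $\operatorname{viol}(x)\ge\alpha n$ for all $x$.*

This is the parsimonious reduction to stable bounded-occurrence satisfiability in [20], stated with counts in place of fractions. It had been formulated as a hypothesis in [11].

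The construction below uses only $\varphi$. Its analysis assumes case (a). We write $W(x)=\{j:x_j\ne s_j\}$ and call these variables *wrong*.

### 4.1 Stage I: a local energy leads to the solution

Two variables are neighbors if they share a clause. The *window* $B_i$ consists of the variables within distance $r+1$ of $i$, for a constant $r$. Its size is at most a constant $M$. A pattern $\sigma\in\{\pm1\}^{B_i}$ is *legal* if it satisfies every clause contained in $B_i$.

The function $\operatorname{viol}$ may have many local minima, because correcting one variable can violate new clauses. We replace it with an energy that anticipates these later violations.

Call a variable *active* if it is wrong and occurs in a violated clause. In the *repair process*, every variable has an independent rate-one Poisson clock, and a variable is corrected if it is active when its clock rings. The *$i$-local* process uses only the clocks within distance $r$ of $i$. Its evolution on $B_i$ depends only on $x_{B_i}$ and $s_{B_i}$. For a constant time $\tau$, define
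$$f_i(x_{B_i},s_{B_i})=\mathbb P\big(\text{the $i$-local process started at $x$ changes $x_i$ by time $\tau$}\big).$$

This defines $f_i(\sigma',\sigma)\in[0,1]$ for every pair of patterns, so the function $f_i$ can be specified without knowing $s$. No move is possible from a legal pattern. Hence
$$f_i(\sigma',\sigma)=0\quad\text{whenever $\sigma'$ is legal.}\tag{2}$$

**Lemma 4.2 (Global descent).** *Let $U(x)=\sum_i f_i(x_{B_i},s_{B_i})$. There is a constant $c_0>0$ such that, for every $x$, at least $c_0|W(x)|$ wrong variables $j$ satisfy $U(x)-U(x^j)\ge2c_0$.*

At low temperature, descent of this kind gives a dimension-free Poincaré inequality on the entire configuration space.

**Lemma 4.3 (Descent implies a spectral gap).** *For every $D\ge1$ and $c\in(0,1]$, there is $L_0(D,c)$ such that the following holds for $L\ge L_0$. Let $H:\{\pm1\}^n\to\mathbb R$ be a sum of terms, each depending on a clique of a graph of maximum degree at most $D$. Suppose that, for every $x$, at least $c|W(x)|$ wrong variables $j$ satisfy $H(x)-H(x^j)\ge L$. Then $\nu\propto e^{-H}$ satisfies, for all $j$ and $F$,*
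$$\nu(x_j\ne s_j)\le2eDe^{-L},\qquad \operatorname{Var}_\nu(F)\le\frac4c\sum_{j=1}^n\mathbb E_\nu\big(F(x)-F(x^j)\big)^2.$$

### 4.2 Stage II: moment constraints select the energy

For each $i$ and each legal pattern $\sigma$ on $B_i$, introduce $R$ *probes* $z_a\in\{\pm1\}$, indexed by $a=(i,\sigma,\ell)$ with $\ell\in[R]$. For a small constant $\eta$, set
$$\psi_a(x)=\eta\,\mathbf 1\{x_{B_i}=\sigma\}+\tfrac14f_i(x_{B_i},\sigma)\in[0,\tfrac12].$$
By (2), $\psi_a(s)=\eta\,\mathbf 1\{s_{B_i}=\sigma\}$. Consider laws of the form
$$\pi(x,z)\propto\prod_{a=(i,\sigma,\ell)}\big(1+z_a\psi_a(x)\big)\exp\big\{\theta_az_a+\xi_a(x_{B_i},z_a)\big\},\qquad|\xi_a|\le\eta^2/4.\tag{3}$$
The functions $\xi_a$ allow for the approximation error of Stage III. We will impose the constraints $\mathbb E_\pi z_a=0$.

If $x$ stays close to $s$, these constraints force $\tanh\theta_a\approx-\psi_a(s)$. Only probes that carry the true pattern then have an appreciable parameter. Summing them out produces the energy $(R\eta/4)U$, up to local errors of order $R\eta^2$, and this energy in turn keeps $x$ close to $s$. To make the argument precise, define the intervals
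$$I_a=\{\theta\in\mathbb R:\ |\tanh\theta+\psi_a(s)|\le\eta^2\}.$$

**Lemma 4.4 (Self-consistency).** *Suppose $\theta_a\in I_a$ for every $a$, and let $\nu$ be the law of $x$ under (3).*

*(a) For all $j$ and $F$,*
$$\nu(x_j\ne s_j)\le\frac{\eta^2}{8M},\qquad\operatorname{Var}_\nu(F)\le\frac4{c_0}\sum_{j=1}^n\mathbb E_\nu\big(F(x)-F(x^j)\big)^2.$$

*(b) If $\theta_a$ is the upper endpoint of $I_a$, then $\mathbb E_\pi z_a>0$. If it is the lower endpoint, then $\mathbb E_\pi z_a<0$.*

### 4.3 Stage III: local symmetries conceal the solution

The law (3) is not pairwise, and the means of the $x_j$ reveal $s$. We now build a graph $G$ that removes both defects.

**Shares.** Call the $x_j$ and $z_a$ *logical variables*. Represent each logical variable $v$ by two spins $y_v,y_v'$, whose product is its value. For each probe $a$, join $y_a$ and $y'_a$ by an edge with coupling $\theta_a$. The two shares of $x_j$ are not joined.

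**Checks.** A check $C$ has four distinct input spins $u_1,\dots,u_4$, a sign $\varsigma_C\in\{\pm1\}$, and a weight $w_C>0$. Let $\kappa_1,\dots,\kappa_4$ be the four vectors in $\{\pm1\}^4$ whose first entry is $1$ and whose entries have product $-\varsigma_C$. Add four new *relay* spins $h_1,\dots,h_4$, and join $h_l$ to $u_k$ with coupling $w_C\kappa_{lk}$.

**Rings.** Let $S=\{v_1,\dots,v_k\}$ be a nonempty set of logical variables. A ring on $S$ with sign $\varsigma$ has new spins $g_j,g'_j,e_j$ for $j\in\mathbb Z/k\mathbb Z$, and $2k$ checks with inputs
$$(y_{v_j},\,g_j,\,g'_j,\,e_{j-1})\qquad\text{and}\qquad(y'_{v_j},\,g_j,\,g'_j,\,e_j).$$
One of these checks has sign $\varsigma$, and the others have sign $+1$.

**The instance.** Write $\chi_S$ for the product of the logical variables in $S$. For each probe $a=(i,\sigma,\ell)$, expand
$$\log\big(1+z_a\psi_a(x)\big)=\sum_{S\subseteq B_i\cup\{a\}}c_{a,S}\,\chi_S .$$
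For each nonempty $S$, attach $\lfloor|c_{a,S}|/(8\rho^4)^{2|S|}\rfloor$ rings on $S$ with the sign of $c_{a,S}$. This completes $G$. Define $m^\star$ by prescribing
$$\mathbb E\,\omega_v=0\ \text{ at every vertex},\qquad\mathbb E\,y_ay'_a=0\ \text{ for every probe},\qquad\mathbb E\,h_lu_k=\rho\,\kappa_{lk}\ \text{ in every check}.\tag{4}$$

The numbers and signs of the rings depend only on the part of $\varphi$ inside one window. There are finitely many possibilities, so they can be read from a fixed table. Thus $(G,m^\star)$ is computable from $\varphi$ in polynomial time. Moreover, $G$ has bounded degree and $N\le C_0n$ for a constant $C_0$.

Define $w_-<w_+$ by $\frac12\tanh(2w_-)=\frac14\tanh(4w_+)=\rho$.

**Lemma 4.5 (Pairwise realization).** *For all sufficiently small $\rho>0$, we have $w_+\le\theta_{\max}$, and the zero-field model with arbitrary $\theta_a\in\mathbb R$ and $w_C\in[w_-,w_+]$ has the following properties.*

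*(a) The law of the logical variables has the form (3).*

*(b) In each check $C$, the sixteen numbers $\kappa_{lk}\mathbb E\,h_lu_k$ have a common value $\rho_C$. If $w_C=w_+$, then $\rho_C>\rho$. If $w_C=w_-$, then $\rho_C<\rho$.*

### 4.4 Completing the proof of Theorem 3.1

**The moments are matched exactly.** Regard the log-partition function $A$ as a function of the variables $\theta_a$ and $w_C$. Minimize $A-16\rho\sum_Cw_C$ over the compact box
$$\prod_aI_a\times\prod_C[w_-,w_+].$$
The partial derivatives are $\mathbb Ez_a$ and $16(\rho_C-\rho)$. By Lemmas 4.4(b) and 4.5, each is positive on its upper face and negative on its lower face. A minimizer is therefore interior, and all partial derivatives vanish there.

Let $\theta^\star$ be the corresponding Ising parameter. Its edge correlations satisfy (4). Its means vanish because it has no fields. Hence $m(\theta^\star)=m^\star$.

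**The target is admissible.** Assumption 1 holds because $|\theta_a^\star|\le2\eta\le\theta_{\max}$ and $w_+\le\theta_{\max}$. For Assumption 2, generate $\mu_{\theta^\star}$ from $x\sim\nu$ in three steps:

1. Draw the probes, which are independent given $x$.
2. Draw independent uniform shares $y_v$. These determine the $y'_v$.
3. Draw the internal spins of the rings, including their relays. Different rings are independent given the shares.

Each step adds conditionally independent blocks of bounded size. Each block depends on boundedly many earlier variables, and each earlier variable affects boundedly many blocks. Every configuration of a block has conditional probability bounded below. In addition, one flip changes $\nu(x)$ by a bounded factor.

Lemma C.1 therefore transfers the Poincaré inequality of Lemma 4.4(a) to $\mu_{\theta^\star}$, with a constant loss. Single-spin conditional probabilities are bounded below, so $(F(\omega)-F(\omega^v))^2$ is at most a constant times $\operatorname{Var}(F\mid\omega_{V\setminus\{v\}})$. This proves Assumption 2.

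**A solver finds an almost satisfying assignment.** For $a=(i,\sigma,1)$, membership in $I_a$ gives $\theta_a^\star\le-\eta+\eta^2$ if $\sigma=s_{B_i}$, and $\theta_a^\star\ge-2\eta^2$ otherwise. These bounds differ by at least $\eta/2$.

Given $\widehat\theta$, choose for each $i$ a legal $\sigma$ minimizing $\widehat\theta_{(i,\sigma,1)}$, and set $\widehat x_i=\sigma_i$. A mistake at $i$ requires an estimation error of at least $\eta/4$ at one of the probes with first index $i$. If $\|\widehat\theta-\theta^\star\|_2^2\le\varepsilon N$, then
$$|W(\widehat x)|\le16\varepsilon C_0n/\eta^2<\alpha n/b.$$

Given a sampled configuration, instead set $\widehat x_j=y_jy'_j$. Under $\mu_{\theta^\star}$, Lemma 4.4(a) and Markov's inequality give $|W(\widehat x)|<\alpha n/b$ with probability at least $3/4$. Under a sampler as in (ii), this probability is at least $1/4$.

Since $\operatorname{viol}(x)\le b|W(x)|$, either solver yields an assignment with $\operatorname{viol}(\widehat x)<\alpha n$ with probability at least $1/4$.

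Now start from an arbitrary formula $\varphi_0$. Build $(G,m^\star)$, run the solver for its polynomial time bound, and accept if and only if some decoded assignment violates fewer than $\alpha n$ clauses. Uniquely satisfiable formulas are accepted with probability at least $1/4$. By Proposition 4.1(b), unsatisfiable formulas are never accepted. By the Valiant–Vazirani theorem [25], a randomized polynomial-time test with these two properties implies $\mathsf{NP}=\mathsf{RP}$. ∎

## 5 Conclusion

Fitting an Ising model to its sufficient statistics can be intractable even when the fitted model is sparse, well conditioned, and easy to simulate. Guarantees for Boltzmann machine learning therefore need more than mixing at the target, such as a known region of rapidly mixing parameters or access to samples. Our degree bound is a large constant that we have not optimized. The theorem also concerns the sufficient statistics of the given graph. In our instances, correlations between nonadjacent spins reveal the solution, and it remains open whether the same hardness holds when the full correlation matrix is supplied.

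## A Supplementary Background and Related Work

**Stochastic approximation with Markov noise.** Younes [28] proves asymptotic convergence of recursions such as (1) for sufficiently small steps. Nonasymptotic analyses such as [15] impose bounds on the chain that are uniform in the parameter. Corollary 3.3 shows that, in general, such conditions cannot be replaced by a spectral gap at the solution. The algorithm for the permanent [14] illustrates what additional structure can achieve. Its chain mixes rapidly at initially unknown weights, which are found by following an annealing path.

**Low-temperature dynamics.** The birth-and-death process in Appendix B.3 is the loss network of [10]. A related polymer dynamics is analyzed in [6] and compared with Glauber dynamics restricted to small polymers. We use the comparison method of [8] with random descending paths, which handles polymers of every size at a constant loss. The locality estimate in Appendix B.2 is the usual path-of-disagreement argument, as in [12].

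**Gadgets and masking.** Summing out auxiliary spins to create higher-order interactions is standard; see [4]. Splitting bits into random shares to defeat local observations is the idea behind private circuits [13]. The symmetries of our rings are local gauge symmetries of the kind introduced in [27]. Here they reduce all the moment constraints of a check to one scalar equation, whose solution lies in a known narrow interval.

## B Proofs for Sections 2–4

### B.1 Constants for the main results

The constants are chosen in the following order. Put $\alpha_0=\alpha/b$. Choose $\tau$, and then an integer $r\ge1$, so that
$$e^{-\alpha_0\tau}\le\frac{\alpha_0}4,\qquad\delta_r:=\sum_{k>r}\frac{(b^2\tau)^k}{k!}\le\frac{\alpha_0}8.$$
Set
$$M=(b^2+1)^{r+1},\qquad c_0=\frac{\alpha_0}{8M},\qquad\eta=\min\Big\{\frac{c_0}{32M2^M},\ \frac{\theta_{\max}}2\Big\}.$$
Each window contains at most $M$ variables, and each variable lies in at most $M$ windows.

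Choose the integer $R$ so large that $L=R\eta c_0/4$ satisfies
$$L\ge L_0(M^2,c_0),\qquad 2eM^2e^{-L}\le\frac{\eta^2}{8M}.$$
Next choose a rational $\rho\in(0,1/4)$ small enough for Lemma 4.5. These choices determine $\Delta$, $C_0$, and $\lambda$. Finally, put $\varepsilon=\alpha_0\eta^2/(32C_0)$.

### B.2 Proof of Lemma 4.2: Global descent

Fix $x$. Write $W=W(x)$, and let $\mathcal A\subseteq W$ be the set of active variables. Every violated clause contains a wrong variable, so
$$|\mathcal A|\ge\operatorname{viol}(x)/b\ge\alpha_0|W|.$$
The same inequality holds in every state of the repair process. Its wrong set $W_t$ therefore satisfies
$$\mathbb E|W_\tau|\le e^{-\alpha_0\tau}|W|.\tag{5}$$

A *chain to $i$* is a walk $j_0,j_1,\dots,j_k=i$ along neighboring variables such that the clocks of $j_1,\dots,j_k$ ring in this order during $[0,\tau]$. A given walk is a chain with probability at most $\tau^k/k!$. At most $b^{2k}$ walks of length $k$ end at $i$. Thus the expected number of chains to $i$ of length greater than $r$ is at most $\delta_r$.

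Let $q_i(x)$ be the probability that $i$ is wrong at time $\tau$ in the $i$-local process. Suppressing the dependence on $s$, we have $f_i(x)=\mathbf 1\{x_i\ne s_i\}-q_i(x)$.

Run two processes with the same clocks. At a variable that both processes update, a new disagreement can appear only when its clock rings and a neighbor already disagrees. Tracing a disagreement at $i$ backward therefore produces a chain. Apply this first to the local and full processes started at $x$, and then to the local processes started at $x$ and $x^j$. We obtain
$$q_i(x)\le\mathbb P(i\in W_\tau)+\delta_r,\qquad\sum_{j:\ \operatorname{dist}(i,j)>r}|q_i(x^j)-q_i(x)|\le\delta_r.\tag{6}$$

The generator of the $i$-local process commutes with its semigroup. Applied to the indicator that $i$ is wrong, this gives
$$\sum_{j\in\mathcal A:\ \operatorname{dist}(i,j)\le r}\big(q_i(x^j)-q_i(x)\big)=-\mathbb P\big(i\text{ is active at time $\tau$ in the $i$-local process}\big)\ge-q_i(x).$$
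Combining this with (6), for $i\in W$ we get
$$\sum_{j\in\mathcal A}\big(f_i(x)-f_i(x^j)\big)=\mathbf 1\{i\in\mathcal A\}+\sum_{j\in\mathcal A}\big(q_i(x^j)-q_i(x)\big)\ge\mathbf 1\{i\in\mathcal A\}-\mathbb P(i\in W_\tau)-2\delta_r.$$
For $i\notin W$, both $f_i(x)$ and $f_i(x^j)$ vanish for every $j\in\mathcal A$. Summing over $i$ and using (5) yields
$$\sum_{j\in\mathcal A}\big(U(x)-U(x^j)\big)\ge\big(\alpha_0-e^{-\alpha_0\tau}-2\delta_r\big)|W|\ge\frac{\alpha_0}2|W|.$$

Each summand is at most $M$. The summands smaller than $\alpha_0/4$ contribute at most $\alpha_0|W|/4$ in total. Hence at least $\alpha_0|W|/(4M)\ge c_0|W|$ summands are at least $\alpha_0/4\ge2c_0$. ∎

### B.3 Proof of Lemma 4.3: Descent implies a spectral gap

Identify $x$ with its wrong set $W$, and normalize $H(\varnothing)=0$. A *polymer* is a nonempty connected vertex set. Each clique meets at most one component of $W$, so $H(W)$ is the sum of $H(\Gamma)$ over the components $\Gamma$ of $W$. Repeated descent gives $H(\Gamma)\ge L|\Gamma|$. We use the standard bound that at most $(eD)^k$ polymers of size $k$ contain a given vertex.

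**The marginal bound.** Deleting a fixed component $\Gamma$ is an injective map that multiplies probabilities by $e^{H(\Gamma)}$. Thus $\Gamma$ is a component with probability at most $e^{-L|\Gamma|}$. For large $L$,
$$\nu(j\in W)\le\sum_{k\ge1}(eDe^{-L})^k\le2eDe^{-L}.$$

**A Poincaré inequality for polymers.** Consider the following continuous-time chain. Each component of $W$ is deleted at rate one. Each polymer $\Gamma$ that neither meets nor neighbors $W$ is added at rate $e^{-H(\Gamma)}$. This chain is reversible for $\nu$.

Give the move that adds or deletes $\Gamma$ length $|\Gamma|$, and use the resulting path metric. Couple two states that differ by one component $\Gamma$ with common clocks. Deletion of $\Gamma$ reduces their distance by $|\Gamma|$ at rate one. The distance can grow only through the addition of a polymer that meets or neighbors $\Gamma$. For large $L$, the expected rate of growth is at most
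$$(D+1)|\Gamma|\sum_{k\ge1}k(eDe^{-L})^k\le|\Gamma|/2.$$
By path coupling [5], the chain contracts Wasserstein distance at rate $1/2$. Such a contraction rate is a lower bound on the spectral gap [17, Theorem 13.1]. Therefore
$$\operatorname{Var}_\nu(F)\le2\sum_W\nu(W)\sum_{\Gamma\text{ component of }W}\big(F(W)-F(W\setminus\Gamma)\big)^2.\tag{7}$$

**From polymers to single flips.** Fix a component $\Gamma$ of $W$, of size $k$. Delete its vertices one at a time. At each step, choose uniformly among the remaining vertices of $\Gamma$ whose deletion lowers $H$ by at least $L$. By additivity and the descent hypothesis, at least a $c$ fraction of the remaining vertices qualify.

Let $Q\subset\Gamma$ have size $u$, and let $j\in\Gamma\setminus Q$. The probability that the first $u$ deletions form $Q$ and the next deletion is $j$ is at most
$$\frac{u!}{c^{u+1}k(k-1)\cdots(k-u)}=\frac1{c^{u+1}\,k\binom{k-1}u}.$$
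Whenever this probability is positive, $\nu(W)\le e^{-Lu}\nu(W\setminus Q)$.

Apply Cauchy–Schwarz along the $k$ steps and average over the deletions. The double sum in (7) is then at most
$$\sum_{W'}\nu(W')\sum_{j\in W'}\Lambda(W',j)\big(F(W')-F(W'\setminus\{j\})\big)^2,$$
where
$$\Lambda(W',j)=\sum_{u\ge0}\frac{e^{-Lu}}{c^{u+1}}\sum_{Q\in\mathcal Q_u}\binom{k_Q-1}u^{-1}.$$
Here $\mathcal Q_u$ consists of the sets $Q$ of size $u$, disjoint from $W'$, that lie in the component $\Gamma_Q$ of $j$ in $W'\cup Q$, and $k_Q=|\Gamma_Q|$. We have used that $(W',j,Q)$ determines $(W,\Gamma)$. It remains to show that $\Lambda\le2/c$.

**The congestion bound.** Fix $u\ge1$. Let $k_0$ be the size of the component of $j$ in $W'$, so that $k_Q\ge\max\{k_0,u+1\}$.

Add each vertex outside $W'$ independently with probability $p$. For $Q\in\mathcal Q_u$, the component of $j$ becomes exactly $\Gamma_Q$ with probability at least $p^u(1-p)^{Dk_Q}$. These events are disjoint. Each of them requires that a neighbor of the original component be added, which has probability at most $Dk_0p$. Hence
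$$\sum_{Q\in\mathcal Q_u}p^{u-1}(1-p)^{Dk_Q}\le Dk_0.$$
If $p\le u/(2k_Q)$, then $p\le1/2$ and $(1-p)^{Dk_Q}\ge e^{-Du}$. It follows that, for all $p>0$,
$$\sum_{Q\in\mathcal Q_u}p^{u-1}\,\mathbf 1\Big\{p\le\frac u{2k_Q}\Big\}\le e^{Du}Dk_0\,\mathbf 1\Big\{p\le\frac u{2k_0}\Big\}.$$
Integrating over $p$ gives $\sum_{Q}(u/(2k_Q))^u\le Du^2e^{Du}$. Since $\binom{k_Q-1}u\ge(k_Q/(2u))^u$, we conclude that
$$\Lambda(W',j)\le\frac1c\Big[1+\sum_{u\ge1}Du^2\Big(\frac{4e^{D-L}}c\Big)^u\Big]\le\frac2c$$
for sufficiently large $L$. Together with (7), this proves the lemma. ∎

### B.4 Proof of Lemma 4.4: Self-consistency

Write $t_a=\tanh\theta_a$. Summing (3) over the probes gives $\nu\propto e^{-H}$, where
$$H=\sum_aH_a,\qquad H_a(x)=-\log\big(1+t_a\psi_a(x)\big)+\xi'_a(x_{B_i}),\qquad|\xi_a'|\le\eta^2/4.$$

We have $|t_a\psi_a|\le\eta$ and $|t_a+\psi_a(s)|\le\eta^2$. Also, $|\log(1+v)-v|\le v^2$ for $|v|\le1/2$. Hence $H_a(x)$ is within $2\eta^2$ of $\psi_a(s)\psi_a(x)$. For $a=(i,\sigma,\ell)$, the definition of $\psi_a$ now gives
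$$\Big|H_a(x)-\frac\eta4\,\mathbf 1\{\sigma=s_{B_i}\}\,f_i(x_{B_i},s_{B_i})\Big|\le3\eta^2.$$

The main terms sum to $(R\eta/4)U(x)$, because each $s_{B_i}$ is legal. Flipping one variable affects at most $M2^MR$ of the terms $H_a$. Every variable $j$ supplied by Lemma 4.2 therefore satisfies
$$H(x)-H(x^j)\ge\frac{R\eta c_0}2-6M2^MR\eta^2\ge\frac{R\eta c_0}4=L.$$
Join two variables when they lie in a common window. This graph has degree at most $M^2$, and each $H_a$ depends on one of its cliques. Lemma 4.3 and the choice of $R$ prove (a).

For (b), note that $1+z\psi$ is proportional to $\exp(z\operatorname{artanh}\psi)$ as a function of $z\in\{\pm1\}$. Since $\tanh$ is $1$-Lipschitz, its addition formula gives
$$\Big|\mathbb E[z_a\mid x]-\frac{t_a+\psi_a(x)}{1+t_a\psi_a(x)}\Big|\le\frac{\eta^2}4.$$
At the upper endpoint of $I_a$, we have $t_a+\psi_a(s)=\eta^2$. On the event $x_{B_i}=s_{B_i}$, it follows that
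$$\mathbb E[z_a\mid x]\ge\frac{\eta^2}{1+\eta}-\frac{\eta^2}4\ge\frac{\eta^2}2.$$
By (a), this event fails with probability at most $\eta^2/8$. Thus
$$\mathbb Ez_a\ge\Big(1-\frac{\eta^2}8\Big)\frac{\eta^2}2-\frac{\eta^2}8>0.$$
The same calculation with opposite signs handles the lower endpoint. ∎

### B.5 Proof of Lemma 4.5: Pairwise realization

**One check.** Let $\chi_C=\varsigma_Cu_1u_2u_3u_4$ and $w=w_C$. Summing out the relays gives a factor proportional to $\prod_l\cosh(w\langle\kappa_l,u\rangle)$.

If $\chi_C=1$, each $\kappa_l$ differs from $u$ in an odd number of coordinates, so $|\langle\kappa_l,u\rangle|=2$ for all $l$. If $\chi_C=-1$, exactly one $\kappa_l$ equals $\pm u$, and the other three are orthogonal to $u$. The factor is therefore proportional to $\exp\{J(w)\chi_C\}$, where
$$J(w)=\frac12\log\frac{\cosh^4(2w)}{\cosh(4w)}=8w^4+O(w^6).$$

**One ring.** Consider a ring on $S$ with sign $\varsigma$. Expand $\prod_C(1+\chi_C\tanh J(w_C))$ over subsets of its checks, and sum over the spins $g_j,g'_j,e_j$. Each such spin occurs in exactly two checks, and these spins connect all the checks of the ring. Only the empty subset and the full subset survive.

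The product of all the $\chi_C$ is $\varsigma\chi_S$. Hence the ring contributes a factor proportional to
$$\exp\{\varsigma K\chi_S\},\qquad K=\operatorname{artanh}\prod_C\tanh J(w_C).$$

As $\rho\to0$, both $w_-/\rho$ and $w_+/\rho$ tend to one. Thus $w_+\le\theta_{\max}$ for small $\rho$, and
$$K=(1+o(1))(8\rho^4)^{2|S|},$$
uniformly over the weights in $[w_-,w_+]$ and over $|S|\le M+1$. Since $|c_{a,S}|\le\log2$, the rings attached for $(a,S)$ have total coefficient $c_{a,S}+o(1)$.

There are at most $2^{M+1}$ sets $S$ for each probe. Their combined error $\xi_a$ is therefore at most $\eta^2/4$ in absolute value for small $\rho$. The probe edge contributes $\exp\{\theta_az_a\}$. The resulting weight of the shares depends only on the logical variables, and each logical assignment has the same number of representations. This proves (a). It also shows that the $y_v$ are independent and uniform given the logical variables.

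**The edge correlations.** After the relays are summed out, the law of the remaining spins depends only on the values $\chi_C$ and $z_a$. Each of the following operations preserves all these values:

1. Flip $g_j$ and $g_j'$ at one position of one ring.
2. Flip all the $g_j$ and all the $e_j$ in one ring.
3. Flip $y_v$ and $y_v'$, together with the spin $g_j$ at the position of $v$ in every ring containing $v$.

On the inputs $(y,g,g',e)$ of a fixed check, these operations flip the pairs $\{g,g'\}$, $\{g,e\}$, and $\{y,g\}$. These pairs generate all flips of an even number of inputs. Given $\chi_C$, the inputs are therefore uniform on the corresponding parity class.

Fix $l$ and put $\widetilde u_k=\kappa_{lk}u_k$ and $Z=\sum_k\widetilde u_k$. Given $\chi_C$, the vector $\widetilde u$ is uniform among sign vectors with product $-\chi_C$. In particular, its coordinates are exchangeable. Since $\mathbb E[h_l\mid u]=\tanh(wZ)$,
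$$\kappa_{lk}\mathbb E\,h_lu_k=\frac14\mathbb E\big[Z\tanh(wZ)\big]=\mathbb P(\chi_C=1)\frac{\tanh(2w)}2+\mathbb P(\chi_C=-1)\frac{\tanh(4w)}4.$$
The right side does not depend on $(l,k)$. Both probabilities are positive, so it lies strictly between $\frac14\tanh(4w)$ and $\frac12\tanh(2w)$. The definitions of $w_\pm$ now give (b). ∎

### B.6 Proofs for Sections 2 and 3

**Proof of Proposition 2.1.** For $\beta\in\mathbb R^{V\cup E}$, let $F=\langle\beta,T\rangle$ and $d_v=\beta_v^2+\sum_{u\sim v}\beta_{uv}^2$. Then $\|\beta\|_2^2\le\sum_vd_v\le2\|\beta\|_2^2$.

Partition $V$ into at most $(\Delta+1)^3$ classes so that distinct vertices in a class are at distance at least four. Fix a class and condition on all spins outside the closed neighborhoods of its vertices. These neighborhoods become independent, and $F$ becomes a sum of functions of single neighborhoods.

When $\|\theta\|_\infty\le1$, every configuration of a neighborhood has conditional probability at least some $c(\Delta)>0$. The function on the neighborhood of $v$ has $\beta_v$ and the $\beta_{uv}$ among its nonconstant Fourier coefficients. By Parseval's identity, its conditional variance is at least $c(\Delta)d_v$. Summing within a class and averaging over the classes proves the lower bound.

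For the upper bound, Cauchy–Schwarz gives $\operatorname{Var}(F\mid\omega_{V\setminus\{v\}})\le(\Delta+1)d_v$. Sum over $v$ and apply Assumption 2. ∎

**Proof of Corollary 3.2.** By Proposition 2.1, $A$ is $c_\Delta$-strongly convex on $[-1,1]^{V\cup E}$. Hence
$$\operatorname{KL}(\mu_{\theta^\star}\|\mu_{\widehat\theta})=A(\widehat\theta)-A(\theta^\star)-\langle m^\star,\widehat\theta-\theta^\star\rangle\ge\frac{c_\Delta}2\|\widehat\theta-\theta^\star\|_2^2,$$
and $\|m(\widehat\theta)-m^\star\|_2\ge c_\Delta\|\widehat\theta-\theta^\star\|_2$. Take $\varepsilon'=\varepsilon\min\{c_\Delta/2,c_\Delta^2\}$ and apply Theorem 3.1(i). ∎

**Proof of Corollary 3.3.** Apply Theorem 3.1(i) to the algorithm that outputs all its iterates. ∎

## C Technical Lemmas

Call a positive probability measure $\mu$ on a finite cube *$K$-regular* if, for all $\omega$, $v$, and $F$,
$$\mu(\omega^v)\le K\mu(\omega),\qquad\operatorname{Var}_\mu(F)\le K\sum_v\mathbb E_\mu\big(F(\omega)-F(\omega^v)\big)^2.$$

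**Lemma C.1 (Local extensions).** *Let $X$ have a $K$-regular law. Each of the following operations produces a $K'$-regular law, where $K'$ depends only on $K$.*

*(a) Append blocks of spins that are independent given $X$. Here each block has at most $K$ spins, its conditional law depends on at most $K$ coordinates of $X$ and gives every configuration probability at least $1/K$, and each coordinate of $X$ affects at most $K$ blocks.*

*(b) On any collection of disjoint pairs of coordinates, replace $(x,y)$ with $(xy,y)$.*

*Proof.* For (a), one flip changes a joint probability by a factor of at most $K^{K+1}$.

For a set $\mathcal D$ of spins, let $\operatorname{osc}_{\mathcal D}F(\omega)$ be the difference between the largest and smallest values of $F$ over the configurations that agree with $\omega$ outside $\mathcal D$. Any two such configurations are joined by at most $|\mathcal D|$ flips. If $|\mathcal D|\le K^2+1$, there are boundedly many of them and their probabilities are comparable. Therefore
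$$\mathbb E(\operatorname{osc}_{\mathcal D}F)^2\le C_K\sum_{v\in\mathcal D}\mathbb E\big(F(\omega)-F(\omega^v)\big)^2.\tag{8}$$

Let $\overline F(x)=\mathbb E[F\mid X=x]$. For a coordinate $v$ of $X$, let $\mathcal D_v$ consist of $v$ and the blocks it affects. All other blocks have the same law given $x$ and given $x^v$. Coupling them identically gives
$$|\overline F(x)-\overline F(x^v)|\le\mathbb E[\operatorname{osc}_{\mathcal D_v}F\mid X=x].$$
Use regularity and Jensen's inequality for $\overline F$, and the Efron–Stein inequality conditionally on $X$. This yields
$$\operatorname{Var}(F)=\operatorname{Var}(\overline F)+\mathbb E\operatorname{Var}(F\mid X)\le K\sum_v\mathbb E(\operatorname{osc}_{\mathcal D_v}F)^2+\sum_{\text{blocks }\mathcal B}\mathbb E(\operatorname{osc}_{\mathcal B}F)^2.$$
Every spin belongs to at most $K+1$ of these sets, so (8) proves (a).

For (b), a flip in either coordinate system is a composition of at most two flips, within the same pair, in the other system. The new flip ratios are thus at most $K^2$. Applying (8) to each pair transfers the variance inequality. ∎
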